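# Cumulative Ratio Graphical Models: An Exact Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative ratio (proportional odds) model is the standard regression model for an ordinal response. It has been set aside as a building block for Markov random fields because its node-conditionals can be inconsistent. We ask which joint distributions do have these node-conditionals, allowing arbitrary location functions and interactions of any order. For variables with a common number of categories, at least four, we give a complete answer. The graph is always a disjoint union of cliques. A clique of two nodes has exactly four free parameters, however many categories there are, and its probabilities are generically given by elliptic functions. A larger clique has two parameters and, up to reversing scales, depends only on the sum of the scores. The sole exception is a parity family that exists only for four categories. The results on graphs and on pairs also hold for three categories. The proofs rest on the fact that dependence forces the cell probabilities to solve the discrete wave equation.

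## 1. Introduction

A Markov random field (MRF) is often specified by choosing a familiar regression model for each variable given the others. When that model is an exponential family, the joint distributions that result are well understood (Besag, 1974; Yang et al., 2015). For ordinal data such as ratings or disease stages, the familiar choice is the cumulative ratio model (McCullagh, 1980), which is not an exponential family. The same conditionals are routinely combined in imputation by chained equations, where the existence of a joint distribution is a standing concern (van Buuren et al., 2006).

Suggala et al. (2017) raised the consistency question for ordinal MRFs. Their Theorem 1 states that there are thresholds for which cumulative ratio conditionals match no pairwise MRF. They read this as a negative answer and introduced the consecutive ratio MRF, which later work has adopted (Chen et al., 2026). Their theorem leaves open which thresholds do work, on which graphs, and with which joint distributions.

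Other work approaches the question from three directions. For two continuous variables, Arnold (1987) and Navarro et al. (2015) characterize distributions with Pareto and proportional-odds-type conditionals. Those results do not cover ordinal tables, since conditioning on a category averages over latent values. Slavkovic & Sullivant (2006) describe the equations satisfied by compatible discrete conditionals in general, without solving them inside a given model. Ni & Mallick (2022) show that for almost all parameters a cumulative link regression of one variable on another cannot be reversed. The distributions we seek therefore lie in a null set, and we know of no published description of it.

In this paper we describe that set in every dimension. Theorem 1 determines the possible graphs. Theorem 2 parametrizes the components with two nodes, and Theorem 3 lists the larger ones. Corollary 1 shows that with pairwise factors, or with additive predictors, each node has at most one neighbor. One case is left unclassified: components of three or more *three-category* variables that have context-specific independences.

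## 2. Multivariate Cumulative Ratio Models

### 2.1. Node-Conditionals and Cross-Ratios

Let $V=\{1,\dots,p\}$ and $[M]=\{0,\dots,M\}$, with $M\ge2$. (For $M=1$ every positive distribution satisfies the following definition.) Call a distribution $P$ on $[M]^p$ a *field* if every node $s$ has real thresholds $\theta_{s;0}<\dots<\theta_{s;M-1}$ and a real function $\mu_s$ with

$$\log\frac{P(Y_s\le j\mid Y_{\setminus s})}{P(Y_s>j\mid Y_{\setminus s})}=\theta_{s;j}-\mu_s(Y_{\setminus s}),\qquad 0\le j<M. \tag{1}$$

A field is strictly positive, because its support is closed under changing one coordinate. We treat it as an array and ignore normalization.

Fixing all coordinates except $s$ gives an *$s$-line*. Fixing all except $s,t$ gives an *$(s,t)$-slice*, and the fixed values are its *context*. A slice is *flat* if it has rank one and *dependent* otherwise. The values $1,\dots,M-1$ are *interior*. Fixing some coordinates of a field gives a field, and so does a *reversal* $Y_s\mapsto M-Y_s$.

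The location functions can be eliminated using

$$K(a,b,c)=\Big(1+\frac ba\Big)\Big(1+\frac bc\Big).$$

**Proposition 1.** *A positive array is a field if and only if, for each $s$ and each interior $j$, the quantity $K(q_{j-1},q_j,q_{j+1})$ takes the same value $k_{s,j}$ on all $s$-lines $q$.*

This is proved in Appendix A.

### 2.2. The Admissible Graphs

Let $G$ join $s$ and $t$ when some $(s,t)$-slice is dependent. This is the smallest graph with respect to which $P$ is Markov.

**Theorem 1.** *For every $M\ge2$, the graph of a field is a disjoint union of cliques. The fields are exactly the independent products of fields with complete graphs.*

In particular, no field has a path on three or more nodes, or a grid, as its graph. The proof is in Appendix B.

## 3. The Distribution of a Clique

An isolated node can have any positive distribution. We treat the other cliques by size.

### 3.1. Cliques with Two Nodes

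For $p=2$, Proposition 1 imposes $2M(M-1)$ equations on $M^2+2M$ free probabilities. Counting equations suggests that dependent solutions should disappear for large $M$. The following construction shows that they do not.

Set $T(1,1)=1$ and choose a positive *seed* $\big(T(0,0),T(0,1),T(1,0),T(1,2)\big)$. Solve $K(T(0,\cdot))=K(T(1,\cdot))$ for $T(0,2)$, which gives a $2\times3$ table. To a table whose last row is $a$, append a row by

$$\begin{aligned}T(a+1,1)&=T(a,0)+T(a,2)-T(a-1,1),\\ K\big(T(a-1,j),T(a,j),T(a+1,j)\big)&=K\big(T(a-1,1),T(a,1),T(a+1,1)\big)\quad\text{for all }j.\end{aligned} \tag{2}$$

Continue until there are $M+1$ rows. Then append columns by the transposed rule until there are $M+1$ columns. Every step is explicit, since $K(a,b,c)=k$ means $c=b(a+b)/((k-1)a-b)$.

Let $\Omega_M$ be the set of seeds with $T(0,0)\ne T(0,1)T(1,0)$ for which all the resulting entries are finite and positive.

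**Theorem 2.** *Let $p=2$ and $M\ge2$.*

*(a) The construction is a bijection from $\Omega_M$ onto the fields with $Y_1,Y_2$ dependent. The set $\Omega_M\subset\mathbb R^4$ is open and contains every seed close enough to $(1,1,1,1)$ with $T(0,0)\ne T(0,1)T(1,0)$.*

*(b) Let $\zeta$ be the Weierstrass zeta function of a lattice, let $C,\xi,\eta,h\in\mathbb C$, and put $\varphi(z)=\zeta(z+h/2)-\zeta(z-h/2)$. Every positive table of the form*

$$P(i,j)=C\big[\varphi(\xi+\eta+(i+j)h)-\varphi(\xi-\eta+(i-j)h)\big], \tag{3}$$

*with all values of $\zeta$ finite, is a field. Conversely, every seed in $\Omega_M$ outside a proper algebraic subset of $\mathbb R^4$ gives a table of this form.*

The proof is in Appendix C. It shows that the exponentiated thresholds in (3) are Möbius images of the values of $\wp$ along an arithmetic progression. Such sequences also describe the vertices in Poncelet's porism (Griffiths & Harris, 1978), although we do not use that theorem.

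Theorem 2 strengthens the negative result of Suggala et al. (2017). In any field, a node with a neighbor belongs to a dependent slice, so its $M-1$ threshold gaps are smooth functions of a seed. For $M\ge6$, therefore, *almost every* threshold vector forces the node to be isolated, whatever the order of the interactions.

### 3.2. Cliques with Three or More Nodes

We define three families.

**Sum models.** Let $f_0,\dots,f_{pM+1}$ be a positive, non-geometric solution of $f_{n-1}+f_{n+1}=\kappa f_n$. Thus $f_n$ is a multiple of $\cos(hn+c)$, $n+c$, $\sinh(hn+c)$ or $\cosh(hn+c)$. With $|\mathbf y|=\sum_sy_s$, put

$$P(\mathbf y)\propto\frac1{f_{|\mathbf y|}\,f_{|\mathbf y|+1}}. \tag{4}$$

For example, take $f_n=n+1$. If the other scores sum to $n$, telescoping shows that the conditional odds of $Y_s\le j$ are $\frac{j+1}{M-j}\cdot\frac{n+M+2}{n+1}$, which has the form (1).

**Parity models ($M=3$).** Choose $k$ and $w_0^+\ne w_0^-$, and set

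$$w_{n+1}^\pm=\frac{k\,(w_n^\pm)^2}{w_n^++w_n^-}-w_n^\pm. \tag{5}$$

Require $w_n^\pm>0$ for $0\le n\le p$, as holds near $k=4$, $w_0^\pm=1$. Let $n(\mathbf y)$ count the coordinates in $\{0,3\}$. Let $\pi(\mathbf y)$ be $+$ or $-$ as the number of coordinates in $\{2,3\}$ is even or odd. Put $P(\mathbf y)\propto1/w_{n(\mathbf y)}^{\pi(\mathbf y)}$. Unlike in a sum model, the sign of the association between two variables changes with the context.

**Count models ($M=2$).** Put $P(\mathbf y)\propto Q(a,b)$ when $\mathbf y$ has $a$ twos and $b$ zeros. Here $k$ and $Q(0,0),\dots,Q(p,0)$ are free. The remaining values, which must be positive, are defined recursively by

$$K\big(Q(a,b+1),Q(a,b),Q(a+1,b)\big)=k,\qquad a+b<p.$$

After normalization, the first two families have two parameters and the third has $p+1$.

**Theorem 3.** *All these models are fields, and sum and parity models have complete graphs. Conversely, let $P$ be a field with a complete graph on $p\ge3$ nodes. After reversing some coordinates:*

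*(a) if $M\ge4$, then $P$ is a sum model;*

*(b) if $M=3$, then $P$ is a sum model or a parity model;*

*(c) if $M=2$ and no slice is flat, then $P$ is a count model.*

**Proof Sketch:** Every dependent slice satisfies the discrete wave equation. In three dimensions, this forces the two lines adjacent to a given line in one direction to equal the two adjacent to it in another. They can be matched in two ways, which assigns a sign to each interior position. Monotonicity allows only constant signs or, when $M=3$, one checkerboard pattern. Appendix D gives the full proof.

### 3.3. Pairwise Factors and Additive Predictors

In applications the location is usually additive, $\mu_s=\sum_{t\ne s}\mu_{st}(Y_t)$. This includes both linear and dummy-coded predictors.

**Corollary 1.** *For a field with $M\ge2$, the following are equivalent:*

*(i) $P$ is a product of factors of size at most two;*

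*(ii) every $\mu_s$ is additive;*

*(iii) every node has at most one neighbor.*

The proof is in Appendix E. Together with Theorem 2, this lists all pairwise fields and all additive fields, including those with three categories.

**Contrast with the consecutive ratio model:** That model has $pM+|E|$ free parameters on any graph $(V,E)$. A connected cumulative ratio field with $p\ge3$ and $M\ge3$ has a complete graph and two parameters. So consistent dependent models exist in every dimension, but they are too rigid for general-purpose graphical modeling.

## References

Arnold, B. C. Bivariate distributions with Pareto conditionals. *Statistics & Probability Letters*, 5, 1987.

Besag, J. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Stat. Soc. B*, 36, 1974.

Chen, Y., Chakraborty, A., and Bhadra, A. Covariate-dependent joint modeling of multivariate ordinal preferences and its connections with comparison models. arXiv:2610.09070, 2026.

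Coxeter, H. S. M. Frieze patterns. *Acta Arithmetica*, 18, 1971.

Griffiths, P. and Harris, J. On Cayley's explicit solution to Poncelet's porism. *L'Enseignement Mathématique*, 24, 1978.

McCullagh, P. Regression models for ordinal data. *J. Roy. Stat. Soc. B*, 42, 1980.

Navarro, J., Esna-Ashari, M., Asadi, M., and Sarabia, J. M. Bivariate distributions with conditionals satisfying the proportional generalized odds rate model. *Metrika*, 78, 2015.

Ni, Y. and Mallick, B. Ordinal causal discovery. In *UAI*, 2022.

Slavkovic, A. B. and Sullivant, S. The space of compatible full conditionals is a unimodular toric variety. *J. Symbolic Computation*, 41, 2006.

Suggala, A. S., Yang, E., and Ravikumar, P. Ordinal graphical models: A tale of two approaches. In *ICML*, 2017.

van Buuren, S., Brand, J. P. L., Groothuis-Oudshoorn, C. G. M., and Rubin, D. B. Fully conditional specification in multivariate imputation. *J. Stat. Comput. Simul.*, 76, 2006.

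Whittaker, E. T. and Watson, G. N. *A Course of Modern Analysis*, 4th ed., Chapter XX. Cambridge, 1927.

Yang, E., Ravikumar, P., Allen, G. I., and Liu, Z. Graphical models via univariate exponential family distributions. *JMLR*, 16, 2015.

## Appendix A. Lines and Slices

**Proof of Proposition 1.** Let $0=F_{-1}<F_0<\dots<F_M=1$ be the partial sums of a normalized line $q$. Then

$$K(q_{j-1},q_j,q_{j+1})=\frac{(F_j-F_{j-2})(F_{j+1}-F_{j-1})}{(F_{j-1}-F_{j-2})(F_{j+1}-F_j)}$$

is a cross-ratio. Two lines have the same cross-ratios exactly when a Möbius map carries one sequence of partial sums to the other: match the first three points and use induction. Such a map fixes $0$ and $1$, so it multiplies the odds $F/(1-F)$ by a constant, which must be positive. This is (1). ∎

We use four consequences. They hold for rectangular arrays as well.

**(F1)** Given the $k_{s,j}$, two consecutive entries determine a line. Hence the values on a unit cube determine the whole array.

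**(F2)** With $\rho_j=q_j/q_{j-1}$ we have $k_{s,j}=(1+\rho_j)(1+1/\rho_{j+1})$, so $\rho_{j+1}$ is a strictly increasing function of $\rho_j$. Two $s$-lines are therefore either proportional or have a strictly monotone entrywise ratio. This totally orders the $s$-lines up to scale, and the ratio of any two entries determines a line up to scale.

**(F3)** By (F2) in both directions, the log odds ratios of all adjacent $2\times2$ subtables of a slice have the same sign, possibly zero. In a dependent slice none vanishes, and successive parallel lines are strictly monotone in the order of (F2).

**(F4)** We have $(K(a,b,c)-1)\,ac=b(a+b+c)$. Thus $K$, $b$ and $a+c$ determine the unordered pair $\{a,c\}$.

**Lemma 1.** *Let $q,q',r,r'$ be $s$-lines such that $q_jq'_j/(r_jr'_j)$ is the same for three consecutive $j$. Then $q,q'$ are proportional to $r,r'$ in some order.*

*Proof.* Let $j$ be the middle index. Put $c=k_{s,j}-1>0$, $a=q_j/q_{j-1}$ and $a'=q'_j/q'_{j-1}$. Then

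$$\frac{q_jq'_j}{q_{j-1}q'_{j-1}}=aa',\qquad \frac{q_jq'_j}{q_{j+1}q'_{j+1}}=\frac{c^2-c(a+a')+aa'}{1+(a+a')+aa'}.$$

For fixed $aa'$, the last expression strictly decreases in $a+a'$. So these two ratios determine $\{a,a'\}$. They are the same for $r,r'$, and (F2) finishes the proof. ∎

**Lemma 2 (wave equation).** *Let $T$ be a positive table on $\{-1,0,1\}^2$ whose three columns $T(\cdot,j)$ share a value of $K$. Suppose the rows $T(-1,\cdot)$ and $T(0,\cdot)$ share a value of $K$ and are not proportional. Then $T(1,\cdot)$ has that value too if and only if*

$$T(-1,0)+T(1,0)=T(0,-1)+T(0,1). \tag{6}$$

*In particular, a dependent slice satisfies (6) around every interior cell.*

*Proof.* Scale so that $T(0,0)=1$. For $i,j=\pm1$ put

$$A_i=1+T(i,0),\qquad B_j=1+T(0,j),\qquad e_{ij}=\frac{T(i,0)T(0,j)}{T(i,j)}-1.$$

Column $j$ has the same $K$ as column $0$ exactly when $\prod_i(1+e_{ij}/A_i)=1$. Row $i$ has the same $K$ as row $0$ exactly when $\prod_j(1+e_{ij}/B_j)=1$. In each such equation the two $e$'s vanish together. The hypotheses therefore make all four $e_{ij}$ nonzero, and the equations become

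$$\sum_iA_i/e_{ij}=-1\qquad\text{and}\qquad\sum_jB_j/e_{ij}=-1$$

respectively. Summing $A_iB_j/e_{ij}$ by columns and by rows gives

$$-B_{-1}-B_1=-A_{-1}+A_1\sum_jB_j/e_{1j}.$$

So the equation for row $1$ holds exactly when $A_{-1}+A_1=B_{-1}+B_1$. ∎

## Appendix B. Proof of Theorem 1

Lemmas 3–5 concern a field $P(x,y,z)$ in three variables. A *block* is a $3\times3\times3$ subarray with consecutive indices. A slice is *interior* if its fixed coordinate is.

**Lemma 3.** *Let $i,j$ be interior. Suppose three consecutive $(x,y)$-slices are dependent, and so is the $(x,z)$-slice $y=j$. Then $k_{x,i}=k_{y,j}$, and there is a sign $\varepsilon$ with*

$$P(i+\delta,j,\cdot)=P(i,j+\varepsilon\delta,\cdot)\qquad\text{for }\delta=\pm1.$$

*Proof.* Consider the $z$-lines $q^\pm=P(i\pm1,j,\cdot)$, $r^\pm=P(i,j\pm1,\cdot)$ and $v=P(i,j,\cdot)$. On the three given levels, (6) says $q^++q^-=r^++r^-$. On those levels (F4) then gives, entrywise,

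$$(k_{x,i}-1)\,q^+q^-=v\,(v+q^++q^-)=(k_{y,j}-1)\,r^+r^-.$$

By Lemma 1, $r^{\varepsilon\delta}=\lambda_\delta q^\delta$ for some sign $\varepsilon$ and scalars $\lambda_\pm$. By (F3), $q^+$ and $q^-$ are linearly independent on the three levels. So $\lambda_\pm=1$, and hence $k_{x,i}=k_{y,j}$. ∎

**Lemma 4.** *Suppose that all interior $(x,z)$-slices and some three consecutive $(x,z)$-slices are dependent, and that the same holds for the $(y,z)$-slices. Then every block becomes symmetric in its three coordinates after suitable reversals.*

*Proof.* Put the center of the block at the origin. Apply Lemma 3 to the coordinate orders $(z,x,y)$ and $(z,y,x)$. The three constants $k$ at the center are equal. After reversing $x$ and $y$ as needed,

$$P(1,\cdot,0)=P(0,\cdot,1),\qquad P(\cdot,1,0)=P(\cdot,0,1).$$

Thus $P$ is symmetric on $\{0,1\}^3$. By (F1) it is symmetric on the block. ∎

**Lemma 5.** *If two $(x,y)$-slices are flat, then one of $x,y$ is independent of the other two variables. In particular, all $(x,y)$-slices are flat.*

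*Proof.* If the flat levels are $l$ and $l'$, then $P(x,y,l)/P(x,y,l')=a(x)b(y)$. Suppose neither factor is constant. Then all $(x,z)$- and $(y,z)$-slices are dependent, so by Lemma 4 all $(x,y)$-slices are dependent, a contradiction.

So suppose $a$ is constant, the other case being symmetric. By (F2), the line $P(x,y,\cdot)$ depends up to scale only on $y$. Hence $P(x,y,z)=P(x,y,l)g(y,z)$. Since $P(\cdot,\cdot,l)$ has rank one, $x$ is independent of $(y,z)$. ∎

Call $D\subset[M]^n$ *thick* if every coordinate line that meets $D$ has at most one point outside $D$.

**Lemma 6.** *Two nonempty thick sets intersect.*

*Proof.* Choose a point in each set at minimal Hamming distance. Suppose they differ in some coordinate. Of the $M+1\ge3$ values of that coordinate, at most one takes the first point out of its set, and at most one takes the second out. Giving both points a remaining value reduces the distance, a contradiction. ∎

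**Proof of Theorem 1.** Suppose $s$ is adjacent to two distinct, nonadjacent nodes $t,u$. Let $D_t$ be the set of assignments to $V\setminus\{s,t,u\}$ under which some $(s,t)$-slice is dependent, and define $D_u$ likewise. Both sets are nonempty. All $(t,u)$-slices are flat, so Lemma 5 shows that $D_t$ and $D_u$ are disjoint.

Take a point of $D_t$, fix a value of $y_u$ that witnesses it, and vary one coordinate outside $\{s,t,u\}$. By Lemma 5, at most one of the resulting $(s,t)$-slices is flat. So $D_t$ is thick, and likewise $D_u$. This contradicts Lemma 6.

The components of $G$ are therefore cliques. They are independent by the Hammersley–Clifford theorem (Besag, 1974). Conversely, an independent product of fields satisfies (1). ∎

## Appendix C. Proof of Theorem 2

**Part (a).** By Proposition 1 and Lemma 2, a dependent field obeys every rule of the construction. It is therefore the output of its own seed. The entries are successive rational functions of the seed, and all equal $1$ at $(1,1,1,1)$. This gives the claims about $\Omega_M$.

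It remains to show that a step (2) with positive output preserves the condition of Proposition 1. The columns satisfy it by definition. Rows $a-1$ and $a$ are not proportional, by (F3) and the condition on the seed. So by Lemma 2 it suffices to prove (6) around $(a,j)$ for each interior column $j$.

For $j=1$ this is the first line of (2). That settles tables with three columns, including the first step. In the remaining steps, written in transposed form, we have $a\ge2$, and we induct on $j$. Put

$$\alpha=T(a-1,j),\quad\beta=T(a,j),\quad\gamma=T(a-1,j+1),\quad\delta=T(a,j+1).$$

Let $m,m'$ be the values of $1/(K-1)$ along columns, centered at rows $a-1,a$. Let $n,n'$ be its values along the old rows, centered at columns $j,j+1$. By (F4), a triple $(x,y,z)$ with $1/(K-1)=m$ satisfies

$$\frac1{x+y+z}=\frac{z-my}{z(y+z)},$$

and the same holds with $x$ and $z$ interchanged.

At each of the four cells, let $W$ be the reciprocal of the centered three-term column sum minus the reciprocal of the centered three-term row sum. Then $W=0$ is equivalent to (6), and

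$$W_\alpha=\frac{\beta-m\alpha}{\beta(\alpha+\beta)}-\frac{\gamma-n\alpha}{\gamma(\alpha+\gamma)},\qquad W_\beta=\frac{\alpha-m'\beta}{\alpha(\alpha+\beta)}-\frac{\delta-n\beta}{\delta(\beta+\delta)},$$

$$W_\gamma=\frac{\delta-m\gamma}{\delta(\gamma+\delta)}-\frac{\alpha-n'\gamma}{\alpha(\alpha+\gamma)},\qquad W_\delta=\frac{\gamma-m'\delta}{\gamma(\gamma+\delta)}-\frac{\beta-n'\delta}{\beta(\beta+\delta)}.$$

These satisfy the identity

$$\begin{aligned}&\beta\gamma\big[(\alpha+\beta)(\alpha+\gamma)W_\alpha+(\beta+\delta)(\gamma+\delta)W_\delta\big]\\&\qquad=\alpha\delta\big[(\alpha+\beta)(\beta+\delta)W_\beta+(\alpha+\gamma)(\gamma+\delta)W_\gamma\big],\end{aligned}$$

because both sides expand to

$$n\alpha\beta(\alpha+\beta)+n'\gamma\delta(\gamma+\delta)-m\alpha\gamma(\alpha+\gamma)-m'\beta\delta(\beta+\delta).$$

Now $W_\alpha=W_\gamma=0$ by Lemma 2 applied to the old table, and $W_\beta=0$ by induction. Hence $W_\delta=0$, as required.

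**Part (b).** We use the classical identities (Whittaker & Watson, 1927)

$$\zeta(v+t)+\zeta(v-t)=2\zeta(v)+\frac{\wp'(v)}{\wp(v)-\wp(t)}, \tag{7}$$

$$\wp(v-t)-\wp(v+t)=\frac{\wp'(v)\wp'(t)}{(\wp(v)-\wp(t))^2}, \tag{8}$$

together with $\wp'^2=4\wp^3-g_2\wp-g_3$ and $\wp''=6\wp^2-g_2/2$.

Put $\xi_i=\xi+ih$, $\eta_j=\eta+jh$ and $Z_j(t)=\zeta(\eta_j+t)+\zeta(\eta_j-t)$. Then (3) reads

$$P(i,j)=C\,[Z_j(\xi_i+h/2)-Z_j(\xi_i-h/2)].$$

By (7), the partial sums of column $j$ are a Möbius image of the sequence $\wp(\xi_i+h/2)$, $-1\le i\le M$. The map is nondegenerate because the entries are nonzero. So the cross-ratios do not depend on $j$. Since $\varphi$ is even, the same argument applies to rows, and $P$ is a field.

For the converse, consider the irreducible complex variety of smooth Weierstrass cubics with three marked points, corresponding to $h/2,\xi,\eta$. Each such cubic comes from a lattice. By (7) with $v=h/2$ and the group law, the bracket in (3) is a rational function on this variety. Restrict to the Zariski-open set where all values of $\zeta$ are finite and all entries are nonzero. There the seed is a regular map to $\mathbb C^4$. We show that its image contains an open set.

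Rename $(\xi_1,\eta_1)$ as $(\xi,\eta)$, and put $a=\xi+\eta$, $b=\xi-\eta$. The function $(\varphi(a)-\varphi(b))/h$ extends holomorphically to $h=0$, with value $S=\wp(b)-\wp(a)$. Consider the following four functions of the seed:

$$\frac{1-T(0,1)}h,\quad\frac{1-T(1,0)}h,\quad\frac{T(0,0)-T(0,1)T(1,0)}{h^2},\quad\frac{T(1,0)+T(1,2)-2}{h^2}.$$

Near a generic $(g_2,g_3,\xi,\eta)$, they converge uniformly as $h\to0$ to $S_\xi/S$, $S_\eta/S$, $(\log S)_{\xi\eta}$ and $S_{\eta\eta}/S$. Using (8) for the third, these limits equal

$$\frac{\wp'(b)-\wp'(a)}S,\qquad-\frac{\wp'(a)+\wp'(b)}S,\qquad-2S,\qquad6\big(\wp(a)+\wp(b)\big).$$

They determine $\wp$ and $\wp'$ at $a$ and $b$. Since $\wp(a)\ne\wp(b)$, they also determine $g_2,g_3$, and then $\xi,\eta$ locally. The limit map is holomorphic and locally injective, so its Jacobian is nonzero. The Jacobian of the seed map is therefore nonzero for small $h\ne0$.

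By Chevalley's theorem the image of the seed map is constructible. As it contains an open set, it contains the complement of an algebraic hypersurface. The real points of that hypersurface form a proper algebraic subset of $\mathbb R^4$.

Finally, any complex table (3) in our parameter set satisfies (6) by inspection, and has constant cross-ratios by the argument above. So it obeys the rules of the construction. If its seed lies in $\Omega_M$, it is proportional to the field with that seed. ∎

## Appendix D. Proof of Theorem 3

**The models are fields.** For any positive sequence $f$, put $H_n=1/(f_nf_{n+1})$ and $c_n=(f_{n-1}+f_{n+1})/f_n$. Direct substitution gives

$$K(H_{n-1},H_n,H_{n+1})=c_nc_{n+1}. \tag{9}$$

This link between cross-ratios and three-term recurrences is familiar from frieze patterns (Coxeter, 1971). A sum model therefore has $K=\kappa^2$ on every line. Since $H_n/H_{n+1}=\kappa f_{n+1}/f_n-1$, the sequence $H$ is geometric exactly when $f$ is. So the graph is complete.

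The lines of a parity model are the entrywise reciprocals of $(w_{n+1}^\pm,w_n^\pm,w_n^\mp,w_{n+1}^\mp)$. Equation (5) says precisely that $K=k$ at both interior positions. The graph is complete because $w_0^+\ne w_0^-$. Count models satisfy Proposition 1 by definition.

We prove the converse in four steps.

**Step 1: if $M\ge3$, no slice is flat.** First consider a three-variable field in which no variable is independent of the other two. By Lemma 5, each of the three families of parallel slices has at most one flat member.

Suppose an interior slice $z=l$ is flat, and fix an interior $i$. At least three values of $y$ give dependent $(x,z)$-slices. For these, (6) gives

$$\frac{P(i,y,l-1)+P(i,y,l+1)}{P(i,y,l)}=\frac{P(i-1,y,l)+P(i+1,y,l)}{P(i,y,l)}.$$

The right side does not depend on $y$. By (F4) and (F1), at most two $z$-lines up to scale have this value on the left. So two of the lines $P(i,y,\cdot)$ are proportional, and the slice $x=i$ is flat by (F3). This holds for both $i=1$ and $i=2$, a contradiction.

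By symmetry, all interior slices in all three families are dependent, and Lemma 4 applies. Suppose a boundary slice, say $z=0$, is flat. The symmetry of the block centered at $(i,1,1)$ makes one of the slices $x=i\pm1$ flat. Taking $i=1$ and $i=2$ gives two different flat slices in one family, a contradiction. So every slice is dependent.

Now let $p\ge3$ be arbitrary, and vary one context coordinate of an $(s,t)$-slice. In the resulting three-variable field, either every slice is dependent or one variable is independent of the other two. In the latter case the $(s,t)$-slices are all flat or all proportional. Either way, flatness does not change with the context. Since $G$ is complete, no slice is flat.

From now on $M\ge2$ and no slice is flat.

**Step 2: signs.** Lemma 3 gives $k_{s,i}=k_{t,j}$ for all $s\ne t$ and all interior $i,j$. So these constants have a common value $k$.

Fix $s\ne t$, and let $R(a,b)$ be the array obtained by setting $y_s=a$, $y_t=b$. We claim that for interior $i,j$ there is a unique sign $\varepsilon=\varepsilon_{st}(i,j)$ with

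$$R(i+\delta,j)=R(i,j+\varepsilon\delta),\qquad\delta=\pm1. \tag{10}$$

By Lemma 3, some sign is valid along the whole of any given coordinate line of contexts. Both signs are valid only where $R(i+1,j)$ and $R(i-1,j)$ agree. By (F2) and (F3), this happens at no more than one point of the line. So the contexts where only $+$ is valid form a thick set, as do those where only $-$ is valid. By Lemma 6, one of these two disjoint sets is empty. This proves the claim.

The sign is already determined by any two contexts on a line, and hence by a block. In a symmetric block all three signs are $+$, and a reversal flips two of them. So Lemma 4 gives

$$\varepsilon_{st}(i,j)\,\varepsilon_{tu}(j,l)\,\varepsilon_{su}(i,l)=1. \tag{11}$$

If $M=2$, each pair has a single sign. Reverse every $t$ with $\varepsilon_{1t}=-1$. By (11), all signs become $+$. By (10), $P$ is symmetric on $\{1,2\}^p$, and by (F1) it is symmetric everywhere. It is thus a count model, which proves (c). Assume $M\ge3$ from here on.

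**Step 3: the possible sign patterns.** Fix $s,t$ and let $1\le i,j\le M-2$.

- Each of $\varepsilon(i,j)=+$ and $\varepsilon(i+1,j+1)=+$ is equivalent to $R(i+1,j)=R(i,j+1)$.
- Each of $\varepsilon(i+1,j)=-$ and $\varepsilon(i,j+1)=-$ is equivalent to $R(i,j)=R(i+1,j+1)$.

So $\varepsilon(i,j)$ depends only on the parity of $i+j$. It is either constant or alternating.

Suppose it alternates, and $\varepsilon(i,j)=-$ for some $1\le i,j\le M-2$. Write

$$A=R(i,j),\quad B=R(i+1,j),\quad C=R(i,j+1),\quad D=R(i+1,j+1).$$

By (10), $R(i-1,j)=C$, $R(i+2,j)=D$ and $R(i-1,j+1)=A$. So both $(C,A,B,D)$ and $(A,C,D)$ occur consecutively in direction $s$. Restrict these arrays to one line in a third direction. By (F3), both sequences are strictly monotone. The first puts $A$ between $C$ and $D$, while the second puts $C$ between $A$ and $D$. This is impossible.

An alternating pattern must therefore equal $+$ throughout $1\le i,j\le M-2$. This forces $M=3$ and $\varepsilon(i,j)=(-1)^{i+j}$. By (11), if one pair alternates, so does every pair sharing a node with it, and hence every pair.

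**Step 4: identification.** Suppose all pairs alternate. Then $R(1,2)=R(2,1)$ and $R(1,1)=R(2,2)$ for every pair. So on $\{1,2\}^p$ we have $P(\mathbf y)=1/w_0^{\pi(\mathbf y)}$ for two constants $w_0^\pm$, which differ because the slices are dependent. Extending along lines with $K=k$ gives (5), by induction on $n(\mathbf y)$. Thus $P$ is a parity model.

Suppose instead that all signs are constant. As in Step 2, reverse coordinates to make them all $+$. Fix a context and $0\le b<M$, and compare the sequences $R(a+1,b)$ and $R(a,b+1)$ for $0\le a<M$. Both satisfy the recursion $K=k$. By (10), they agree at $a=1,2$ if $b\ge1$, and at $a=0,1$ if $b=0$. So they agree throughout. Moving one unit between two coordinates thus preserves $P$, and $P(\mathbf y)=H_{|\mathbf y|}$ for a positive sequence $H$.

Every consecutive triple of $H$ occurs in some line, so it has $K=k$. Write $H_n=1/(f_nf_{n+1})$, with $f_0>0$ free. Multiplying $f_0$ by $\lambda$ multiplies $c_1$ by $\lambda^2$, so we may arrange $c_1=\sqrt k$. Then (9) gives $c_n=\sqrt k$ for all $n$. The sequence $f$ is not geometric because the slices are dependent. Thus $P$ is a sum model. ∎

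## Appendix E. Proof of Corollary 1

Condition (iii) implies (i) and (ii), because the components of $G$ are independent.

**(i) implies (iii).** Take distinct $s,t,u$ and fix the other coordinates. Let $q^{ab}$ be the $s$-line at $y_t=a$, $y_u=b$. Pairwise factorization gives $q^{00}q^{11}\propto q^{01}q^{10}$ entrywise. By Lemma 1 and (F3), an $(s,t)$-slice or an $(s,u)$-slice is flat. In a pairwise model, odds ratios do not depend on the context. So $s$ is not adjacent to both $t$ and $u$.

**(ii) implies (iii).** An $(s,t)$-slice is flat exactly when $\mu_{st}$ is constant, whatever the context. If (iii) fails, Theorem 1 gives a triangle in $G$. Fixing the other variables gives an additive three-variable field with no flat slice. By Theorem 3 it is symmetric after reversals, and reversals preserve additivity. Hence $e^{\mu_1(y,z)}=a_ya_z$ for some positive numbers $a_0,\dots,a_M$, which are distinct by (F3).

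Symmetry gives

$$\frac{P(0,1,z)}{P(M,1,z)}\cdot\frac{P(1,M,z)}{P(0,M,z)}\cdot\frac{P(M,0,z)}{P(1,0,z)}=1.$$

Put $t_j=e^{\theta_{1;j}}$ and $x=a_z$, and substitute $P(Y_1\le j\mid y,z)=t_j/(t_j+a_yx)$. The equation becomes

$$a_M(a_1x+t_{M-1})(a_0x+t_0)(a_0x+t_1)=a_1(a_1x+t_0)(a_Mx+t_1)(a_0x+t_{M-1}).$$

It holds at $M+1$ distinct positive values of $x$. Its degree is at most three, and at most two when $M=2$ after cancelling $a_0x+t_1$. So it is a polynomial identity. Setting $x=0$ gives $a_M=a_1$, a contradiction. ∎
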